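# Toscani–Fourier Distance and Optimal Transport: Sharp Wasserstein Control and the Exact Reverse Modulus on Every Tail Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier discrepancy can replace a Wasserstein distance only to the extent that a small value of the first forces a small value of the second. We determine this extent for the Toscani–Fourier distances $\mathrm T_{s,p}$ on $\mathbb R^d$. For all $1\le p\le\infty$, $s>d/p$, $1\le r<\infty$, and every prescribed tail profile, we give a formula for the largest value of $W_r$ compatible with $\mathrm T_{s,p}\le t$. The formula is exact up to a factor that depends neither on $t$ nor on the profile. It yields the optimal reverse modulus, including all logarithmic factors, under bounded support, bounded moments, and exponential tails. For the planar energy distance under a second-moment bound, the $W_1$ modulus is of order $t^{2/3}\log^{1/3}(1/t)$, where the previous bound was $t^{2/13}$. For the Gabetta–Toscani–Wennberg metric, the $W_2$ modulus is of order $t^{2/(d+4)}$ under any moment bound of order above two. In the forward direction, we find the best constant in $\mathrm T_{s,p}\le C\,W_r^{\,s-d/p}$ and describe the measures at finite distance from a point mass.

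## 1. Introduction

Distributions are often fitted or tested with one discrepancy and then assessed with another. Losses built from characteristic functions need only sample averages, while the error of interest is frequently a transport distance. Passing from one to the other requires a modulus of continuity, and any slack in that modulus is inherited by every rate derived from it.

Weighted supremum distances between characteristic functions entered kinetic theory through Gabetta et al. (1995) and Toscani and Villani (1999). Their comparison with Wasserstein distances is surveyed by Carrillo and Toscani (2007). The integral versions go back to Baringhaus and Grübel (1997); see also Auricchio et al. (2020).

The quadratic member of the family is a multiple of the energy distance (Székely and Rizzo, 2013), and hence a maximum mean discrepancy. Modeste and Dombry (2024) bounded $W_1$ by a power of it on bounded-support and moment classes. Letrouit and Mérigot (2026, Theorem 1.11) extended the moment bound to $W_r$. In the opposite direction, Colasanto et al. (2026, Section 4) obtained a sharp bound of the energy distance by a power of $W_1$.

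Our starting point is Mohammadi (2026), who studies $\mathrm T_{s,p}$ for finite $p$ in the window $d/p<s<1+d/p$. That paper proves $\mathrm T_{s,p}\le C\,W_p^{s-d/p}$ and rules out a global converse. It also shows that the two distances have the same topology on moment classes, and gives reverse Hölder bounds on bounded support. It leaves open whether any of the reverse exponents is optimal.

Two recent sharp results are close to this question. On the circle, Slipantschuk et al. (2026) bound $W_1$ by the power $2/3$ of the analogue of $\mathrm T_{1,\infty}$, and prove optimality with Rudin–Shapiro polynomials. On a ball, Zighem (2026) bounds $W_r^r$ by a negative Besov norm and deduces the optimal exponents for sliced Wasserstein distances, with a logarithmic factor in the upper bound at the critical order.

We determine the whole reverse modulus of $\mathrm T_{s,p}$, for arbitrary tails. Table 1 lists the resulting exponents on the two standard classes.

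| Class | Earlier result | Optimal exponent |
|---|---|---|
| Bounded support | $\frac1{r(H+d)}$, and $\frac1{rs}$ if $p\le2$, $s\ge1$ (Mohammadi) | $\frac1{\max\{r,\beta\}}$ |
| Moment of order $\gamma>r$, $p=2$ | $\frac{\gamma-r}{r(\gamma(d+H+1)-H)}$ (Modeste–Dombry, Letrouit–Mérigot) | $\min\big\{\frac1s,\frac{\gamma-r}{r(\gamma-H)}\big\}$ |
| Moment of order $\gamma>r$, any finite $p$ | same topology, for $r=p$ (Mohammadi) | $\min\big\{\frac1\beta,\frac{\gamma-r}{r(\gamma-H)}\big\}$ |

*Table 1: Exponent of $\mathrm T_{s,p}$ in the bound for $W_r$ inside the window, with $H=s-d/p$ and $\beta=H+d/\min\{p,2\}$. Corollaries 5 and 6 give the exact logarithmic factors at the crossover points.*

### 1.1 Contributions and Scope

*(i) The exact reverse modulus.* Theorem 4, the main result, gives matching upper and lower bounds on every tail class, with constants independent of the class. It covers $p=\infty$ and all $s>d/p$.

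*(ii) Model classes.* Corollaries 5–7 evaluate the modulus under bounded support, moment bounds, and exponential tails. Corollary 8 decides which tails admit a modulus, and which retain the bounded-support rate.

*(iii) The forward inequality.* Theorem 3 gives the best constant in the upper bound of Mohammadi (2026). It also replaces $W_p$ by a weaker functional of the displacement, which is exact up to constants when one measure is a point mass.

We do not track how the constants of Theorem 4 depend on the dimension, and we do not treat $W_\infty$.

**Organization.** Section 2 sets up the notation. Sections 3 and 4 treat the forward and reverse comparisons, and Section 5 specializes to $p=2$ and $p=\infty$. All proofs are in Appendix A.

## 2. Definitions and Basic Properties

Throughout, $d\ge1$, $1\le p\le\infty$, $\frac1p+\frac1q=1$, $s>d/p$, and $1\le r<\infty$. We set
$$H=s-\frac dp,\qquad a=\frac d{\min\{p,2\}},\qquad \kappa=\Big(\frac12-\frac1p\Big)_+,\qquad \beta=H+a=s+d\kappa,\qquad \theta=\min\Big\{1,\frac r\beta\Big\}.$$
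Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,p,s,r$, and $X\asymp Y$ means $cY\le X\le CY$. We write $B_R$ for the closed ball of radius $R$ about the origin, and $\widehat\sigma(u)=\int e^{i\langle u,x\rangle}d\sigma(x)$.

For nonnegative measures of equal finite mass, $W_r^r(\mu,\nu)\in[0,\infty]$ is the infimum of $\int|x-y|^r\,d\pi$ over their couplings.

**Definition 1 (Toscani–Fourier distance).** For probability measures $\mu,\nu$ on $\mathbb R^d$,
$$\mathrm T_{s,p}(\mu,\nu)=\big\|\,|u|^{-s}(\widehat\mu-\widehat\nu)\big\|_{L^p(\mathbb R^d)}\in[0,\infty].$$

Dilating both measures by $\lambda$ multiplies $\mathrm T_{s,p}$ by $\lambda^H$ and $W_r$ by $\lambda$. The window of Mohammadi (2026) is $0<H<1$.

**Definition 2 (Tail classes and reverse modulus).** A *tail profile* is a sequence $1=g_0\ge g_1\ge\dots\ge0$. Its *tail class* $\mathcal P_g$ consists of the probability measures with
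$$\mu(|x|>2^{k-1})\le g_k\qquad\text{for all }k\ge1.$$
The *reverse modulus* of a class $\mathcal C$ of probability measures is
$$\omega_r(t;\mathcal C)=\sup\{W_r(\mu,\nu):\ \mu,\nu\in\mathcal C,\ \mathrm T_{s,p}(\mu,\nu)\le t\}.$$

The profile $(1,0,0,\dots)$ gives the class $\mathcal P(B_1)$ of probability measures on the unit ball. We write $\mathcal M_{\gamma,S}$ for the probability measures with $\int|x|^\gamma d\mu\le S$.

## 3. Upper Control by Wasserstein Distances

**Theorem 3 (Optimal upper control).** *Let $0<H<1$ and $c_*=\mathrm T_{s,p}(\delta_0,\delta_{e_1})$. Let $(X,Y)$ be any coupling of two probability measures $\mu,\nu$.*

*(i) We have $\mathrm T_{s,p}(\mu,\nu)\le c_*\,\mathbb E|X-Y|^H$. Consequently $\mathrm T_{s,p}\le c_*W_r^H$, with equality for every pair of Dirac measures.*

*(ii) We have*
$$\mathrm T_{s,p}(\mu,\nu)\le C\,\Big\|\big(2^{jH}\,\mathbb P(|X-Y|>2^j)\big)_{j\in\mathbb Z}\Big\|_{\ell^p},$$
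*and the two sides are comparable when $\nu=\delta_0$. In particular, $\mathrm T_{s,p}(\mu,\delta_0)<\infty$ if and only if $\big(2^{jH}\mu(|x|>2^j)\big)_{j\ge0}\in\ell^p$.*

The constant in Mohammadi (2026, Section 4) is obtained from $c_*$ by replacing $|1-e^{iu_1}|$ with $|u|$ on $B_1$ and with $2$ elsewhere, so it is strictly larger. For $p=2$, the sharp comparison with $W_1$ is due to Colasanto et al. (2026). Part (ii) is an $L^p$ form of the classical link between the tails of a measure and its characteristic function near the origin.

## 4. The Reverse Comparison

### 4.1 The Exact Modulus on an Arbitrary Tail Class

Put $\Psi(0)=0$ and $\Psi(x)=1$ for $x\ge1$. For $0<x\le1$, put
$$\Psi(x)=\begin{cases}x^\theta,&r\ne\beta,\\ x\log^\kappa(e/x),&r=\beta.\end{cases}$$
This function is nondecreasing, and
$$\Psi(\lambda x)\le\lambda^\theta\,\Psi(x)\qquad(\lambda\ge1).\tag{1}$$
For a tail profile $g$, define
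$$\Omega_g(t)=\sup\Big\{\sum_{k\ge0}2^{kr}g_k\,\Psi\Big(\frac{t_k}{2^{kH}g_k}\Big):\ t_k\ge0,\ \|(t_k)\|_{\ell^p}\le t\Big\},\tag{2}$$
where terms with $g_k=0$ are zero.

**Theorem 4 (Exact reverse modulus).** *There is $C=C(d,p,s,r)$ such that, for every tail profile $g$ and every $t>0$,*
$$C^{-1}\,\Omega_g(t)\le\omega_r(t;\mathcal P_g)^r\le C\,\Omega_g(t).$$

Formula (2) is an allocation problem. The dyadic shell of radius $2^k$ holds mass at most $g_k$ and receives a share $t_k$ of the Fourier discrepancy. Its term is the transport cost that this share can conceal.

Any two probability measures lie in the class defined by their own tails. The theorem therefore gives a reverse inequality for every pair, and this inequality is optimal among those that use only $\mathrm T_{s,p}$ and a common tail bound.

### 4.2 Bounded Support, Moments, and Exponential Tails

**Corollary 5 (Bounded support).** *For all $K,t>0$,*
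$$\omega_r\big(t;\mathcal P(B_K)\big)\asymp K\,\Psi(t/K^H)^{1/r}.$$

The optimal Hölder exponent is thus $1/\max\{r,\beta\}$. It is attained unless $r=\beta$ and $p>2$, in which case a logarithm is unavoidable. The exponents of Mohammadi (2026, Section 5.2) are optimal when $p\le2$ and $\min\{r,s\}=1$, and are strictly improved in all other cases.

For $r\ne\beta$, the upper bound in Corollary 5 can also be derived from Zighem (2026, Theorem 1.3 and Lemma 3.2). The case $d=s=r=1$, $p=\infty$ is the analogue on an interval of the theorem of Slipantschuk et al. (2026).

**Corollary 6 (Moment classes).** *Let $\gamma>r$ and $r_*=\beta\gamma/(a+\gamma)$. For $0<t\le1$, with constants depending also on $\gamma$,*
$$\omega_r(t;\mathcal M_{\gamma,1})\asymp\begin{cases}t^{1/\beta},&r<r_*,\\[2pt] \big(t\log^{1/q}(e/t)\big)^{1/\beta},&r=r_*,\\[2pt] t^{\frac{\gamma-r}{r(\gamma-H)}},&r>r_*.\end{cases}$$

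Other moment bounds follow by dilation, since $\omega_r(t;\mathcal M_{\gamma,S})=S^{1/\gamma}\omega_r(tS^{-H/\gamma};\mathcal M_{\gamma,1})$. The critical logarithm has power $1-1/p$ here and $(1/2-1/p)_+$ on a ball, even though $r_*\to\beta$ as $\gamma\to\infty$.

**Corollary 7 (Exponential tails).** *Let $\alpha>0$, $g_k=\exp(1-2^{k\alpha})$, and $L=\log(e/t)$. For $0<t\le1$, with constants depending also on $\alpha$,*
$$\omega_r(t;\mathcal P_g)^r\asymp\begin{cases}t^{r/\beta},&r<\beta,\\ t\,L^{a/\alpha+\kappa},&r=\beta,\\ t\,L^{(r-H)/\alpha},&r>\beta.\end{cases}$$

The choices $\alpha=1$ and $\alpha=2$ correspond to sub-exponential and sub-Gaussian families.

**Corollary 8 (Necessary and sufficient tail conditions).** *Let $g$ be a tail profile.*

*(i) Suppose $H<r$. If $\sum_k2^{kr}g_k<\infty$, then $\omega_r(t;\mathcal P_g)\to0$ as $t\to0$. Otherwise $\omega_r(t;\mathcal P_g)=\infty$ for every $t>0$.*

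*(ii) Suppose $r<\beta$, and let $1/p^*=1-\theta/p$. The best constant $M\in(0,\infty]$ in the inequality $W_r^r\le M\,\mathrm T_{s,p}^{\,\theta}$ on $\mathcal P_g$ satisfies*
$$M\asymp\big\|\big(2^{ka\theta}g_k^{1-\theta}\big)_{k\ge0}\big\|_{\ell^{p^*}}.$$

### 4.3 Multiscale Estimates and Extremal Pairs

Theorem 4 rests on three lemmas. Fix a smooth even probability density $\eta$ supported in $B_1$, and set $\eta_j=2^{-jd}\eta(2^{-j}\cdot)$ for $j\in\mathbb Z$. Let $\rho_j$ be the density of $\sum_{i<j}\xi_i$, where the $\xi_i$ are independent with densities $\eta_i$. This classical infinite convolution is smooth, even, and supported in $B_{2^j}$. It satisfies
$$\rho_j=2^{-jd}\rho_0(2^{-j}\cdot),\qquad\rho_{j+1}=\rho_j*\eta_j.$$

**Lemma 9 (Transport on a ball).** *Let $k\in\mathbb Z$, and let $\mu,\nu$ be nonnegative measures of mass $m<\infty$ on $B_{2^{k+1}}$. There are $\lambda_j\ge0$ with $\sum_{j\le k}\lambda_j^2\le1$ such that*
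$$W_r^r(\mu,\nu)\le C\sum_{j\le k}2^{jr}\min\big\{m,\ \lambda_j2^{kd/2}\|\rho_j*(\mu-\nu)\|_{L^2}\big\}.$$

With every $\lambda_j$ replaced by $1$, this follows from Zighem (2026, Theorem 1.3). We need square summability to reach the correct logarithm at $r=\beta$. The proof inserts a regular function between two Kantorovich potentials, using sup- and inf-convolutions as in Lasry and Lions (1986). Bounds on $W_r^r$ by smooth test functions go back to Rio (1998) on the line; Bołbotowski and Bouchitté (2025) treat $r=2$ in $\mathbb R^d$.

The next lemma controls all spatial cutoffs of $\mu-\nu$ by a single $\ell^p$ sequence.

**Lemma 10 (Localization).** *Let $\mu,\nu$ be probability measures with $\mathrm T_{s,p}(\mu,\nu)<\infty$, and let $\sigma=\mu-\nu$. Put*
$$\Gamma(u)=\min\{|u|,|u|^{-1}\}^H,\qquad\tau_j=\big\|\Gamma(2^ju)\,|u|^{-s}\,\widehat\sigma(u)\big\|_{L^p}.$$
*Then $\|(\tau_j)\|_{\ell^p(\mathbb Z)}\le C\,\mathrm T_{s,p}(\mu,\nu)$. Moreover, let $\psi\in C_c^\infty(\mathbb R^d)$, $\psi_k=\psi(2^{-k}\cdot)$, and $\sigma(\psi_k)=\int\psi_k\,d\sigma$. For all integers $j\le k$,*
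$$|\sigma(\psi_k)|\le C_\psi2^{-kH}\tau_k,\qquad 2^{kd/2}\big\|\rho_j*\big(\psi_k\sigma-\sigma(\psi_k)\delta_0\big)\big\|_{L^2}\le C_\psi2^{ka-j\beta}\tau_j.$$

The lower bound is assembled from *cells*. A cell consists of an open ball $U\not\ni0$ of radius $R$, a mesh $\varepsilon\le R$, and a mass $m>0$. Both $R$ and $\varepsilon$ are integer powers of two. The *cost* of the cell is $m\varepsilon^r$, and its *size* is $m\varepsilon^\beta R^{-a}$.

**Lemma 11 (Superposition of cells).** *Consider finitely many cells with disjoint balls $U_i$, distinct pairs $(\varepsilon_i,R_i)$, and $\sum_i m_i\le1$. There are probability measures $\mu,\nu$ on $\{0\}\cup\bigcup_iU_i$ with $\mu(U_i)=\nu(U_i)\le m_i$ and*
$$W_r^r(\mu,\nu)\ge c\sum_im_i\varepsilon_i^r,\qquad\mathrm T_{s,p}(\mu,\nu)\le C\,\big\|(m_i\varepsilon_i^\beta R_i^{-a})_i\big\|_{\ell^p}.$$

The construction uses Fejér kernels for $p\le2$. For $p>2$ it uses Rudin–Shapiro polynomials, as Slipantschuk et al. (2026) do on the circle.

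## 5. The Hilbertian Case $p=2$ and the Supremum Case $p=\infty$

For $p=2$ and $0<H<1$, the quantity $\mathrm T_{s,2}^2$ is a multiple of the energy distance with kernel $|x-y|^{2H}$ (Székely and Rizzo, 2013). Here $\beta=s$ and $\kappa=0$.

**Remark 12 (Energy distance).** The exponent of Modeste–Dombry and Letrouit–Mérigot in Table 1 is smaller than $1/(d+H+1)$ and smaller than $(\gamma-r)/(r(\gamma-H))$. Corollary 6 therefore improves it for all parameter values. For the classical kernel in the plane, take $d=2$, $H=1/2$, $\gamma=2$, and $r=1$. This case is critical, and
$$\omega_1(t;\mathcal M_{2,1})\asymp t^{2/3}\log^{1/3}(e/t),$$
against the earlier bound $Ct^{2/13}$.

For $p=\infty$, the supremum in (2) is attained at $t_k=t$, so $\Omega_g$ is an explicit series.

**Remark 13 (The Gabetta–Toscani–Wennberg metric).** This metric is $\mathrm T_{2,\infty}$, for which $H=2$ and $\beta=2+d/2$. Every $\gamma>2$ gives $r_*>2$. Hence, on $\mathcal M_{\gamma,S}$,
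$$W_2\le C(d,\gamma,S)\,\mathrm T_{2,\infty}^{\,2/(d+4)}.$$
The exponent does not depend on $\gamma$, and it cannot be increased even on bounded support.

## 6. Further Directions

The dependence of the constant in Theorem 4 on $d$ remains to be found, and it matters for high-dimensional use. Our extremal pairs are atomic, so classes defined by smoothness or shape constraints may have smaller moduli. It would also be useful to know the modulus when one of the two measures is fixed.

## 7. Conclusion

The worst-case transport error allowed by a Toscani–Fourier bound and a tail bound is given, up to a constant independent of both, by the allocation problem (2). Together with Theorem 3, this determines both directions of the comparison on bounded-support and moment classes throughout the finiteness window.

## Appendix A. Proofs

We write $\mathcal A_n=\{u:2^n\le|u|<2^{n+1}\}$.

A *median* of a summable nonnegative sequence $(c_i)_{i\ge i_0}$ is an index $k$ such that $\sum_{i\le k}c_i$ and $\sum_{i\ge k}c_i$ are both at least half of the total. The first index at which the partial sum reaches half of the total is a median.

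### A.1 Proof of Lemma 9

By dilation and homogeneity in the mass, assume $k=0$ and $m=1$. Put $\sigma=\mu-\nu$ and $\sigma_j=\rho_j*\sigma$. For $j\le0$, the function $\sigma_j$ is supported in $B_3$ and $\|\sigma_j\|_{L^1}\le2$.

**Step 1. A function between the potentials.** By Kantorovich duality on the compact set $B_2$ (Villani, 2009, Theorem 5.10), there are continuous functions $f_0,f_1$ on $B_2$ with
$$f_0(y)-f_1(z)\le|y-z|^r,\qquad W_r^r(\mu,\nu)=\int f_0\,d\mu-\int f_1\,d\nu.$$
For $x\in\mathbb R^d$, define
$$G(x)=\max_{y\in B_2}\big[f_0(y)-2^r|x-y|^r\big],\qquad F(x)=\min_{z\in B_2}\big[f_1(z)+2^r|x-z|^r\big].$$
Both functions are locally Lipschitz, with Lipschitz constant at most $C$ on $B_4$. On $B_2$ we have $G\ge f_0$ and $F\le f_1$.

Let $y,z$ be optimal at $x$. Since $|y-z|^r\le2^{r-1}(|x-y|^r+|x-z|^r)$,
$$F(x)-G(x)\ge2^{r-1}\big(|x-y|^r+|x-z|^r\big).$$
Thus $D=(F-G)^{1/r}$ is well defined, and $|x-y|,|x-z|\le D(x)$. Using the same $y,z$ as competitors at nearby points gives
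$$|\nabla F|,\ |\nabla G|\le r2^rD^{r-1}\quad\text{almost everywhere},$$
with the convention $D^0=1$. For every $\epsilon>0$, the gradient of $(F-G+\epsilon)^{1/r}$ is therefore bounded by $L_0=2^{r+1}$. Hence $D$ is $L_0$-Lipschitz.

Let $h=(F+G)/2$. Adding a common constant to $f_0$ and $f_1$, we arrange $h(0)=0$, so that $|h|\le C$ on $B_4$. Since $G=h-D^r/2$ and $F=h+D^r/2$,
$$W_r^r(\mu,\nu)\le\int h\,d\sigma-\frac12\int D^r\,d(\mu+\nu).\tag{A.1}$$

**Step 2. Decomposition into scales.** Put $b_0=h$, and $b_j=h-\eta_j*h$ for $j<0$. The identity $\rho_{j+1}=\rho_j*\eta_j$ gives a telescoping sum
$$h=\sum_{j\le0}\rho_j*b_j,$$
which converges uniformly on $B_2$. Integrating the gradient bound along segments gives, for $j<0$,
$$|b_j(x)|\le C2^j\int\!\!\int_0^1\eta_j(z)\,D(x-\xi z)^{r-1}\,d\xi\,dz.\tag{A.2}$$
This holds for every $x$, because both sides are continuous.

We will construct functions $v_j$ such that
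$$W_r^r(\mu,\nu)\le\sum_{j\le0}2^{jr}\int v_j\sigma_j,\qquad\sup_j\|v_j\|_{L^\infty}\le C,\qquad\sum_j\|v_j\|_{L^2}^2\le C.\tag{A.3}$$
The lemma then follows with $\lambda_j=c\|v_j\|_{L^2}$, because
$$\Big|\int v_j\sigma_j\Big|\le\min\big\{2\|v_j\|_{L^\infty},\ \|v_j\|_{L^2}\|\sigma_j\|_{L^2}\big\}.$$

**Step 3. The case $r=1$.** Take $v_j=2^{-j}b_j\mathbf 1_{B_3}$. The first assertion of (A.3) follows from (A.1) and the evenness of $\rho_j$. The second follows from (A.2) and the bound on $h$.

For the third, let $\tilde h$ be $h$ multiplied by a fixed smooth cutoff equal to $1$ on $B_4$. Since $h$ is $2$-Lipschitz and $h(0)=0$, we have $\|\nabla\tilde h\|_{L^2}\le C$. As $\eta$ is even, $|1-\widehat\eta(w)|\le2\min\{1,|w|^2\}$, and so
$$\sum_j4^{-j}|1-\widehat\eta(2^ju)|^2\le C|u|^2.$$
Plancherel's theorem now gives
$$\sum_{j<0}\|v_j\|_{L^2}^2\le\sum_{j<0}4^{-j}\|\tilde h-\eta_j*\tilde h\|_{L^2}^2\le C.$$

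**Step 4. The case $r>1$.** Let $A\ge4L_0$. Put $E_0=\emptyset$, and $E_j=\{D>A2^j\}$ for $j<0$.

Suppose that $x$ is within distance $2^j$ of $E_j$. Then $D(x)>A2^j/2$, and hence $D\le2D(x)$ on the ball of radius $2^{j+1}$ about $x$. By (A.2), for every $x$,
$$\sum_{j<0}\big|\rho_j*(b_j\mathbf 1_{E_j})(x)\big|\le C\,D(x)^{r-1}\sum_{2^j<2D(x)/A}2^j\le\frac CA\,D(x)^r,$$
with $C$ independent of $A$. Fix $A$ so that $C/A\le1/2$. The negative term in (A.1) then absorbs this part of $h$. The first assertion of (A.3) follows, with
$$v_j=2^{-jr}b_j\mathbf 1_{B_3\setminus E_j}.$$

The function $v_0$ is bounded by $C$ and supported in $B_3$. For $j<0$, let
$$w_j=(2^{-j}D)^{r-1}\mathbf 1_{\{D\le2A2^j\}\cap B_4}.$$
Since $r>1$, summing a geometric series gives $\sum_jw_j\le C\mathbf 1_{B_4}$. If $x\in B_3\setminus E_j$, then $D\le2A2^j$ within distance $2^j$ of $x$. So (A.2) yields
$$|v_j(x)|\le C\int\!\!\int_0^1\eta_j(z)\,w_j(x-\xi z)\,d\xi\,dz.$$
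Consequently $\|v_j\|_{L^\infty}\le C$ and $\sum_{j<0}\|v_j\|_{L^1}\le C\sum_{j<0}\|w_j\|_{L^1}\le C$. These two bounds complete (A.3). ∎

### A.2 Proof of Lemma 10

We have $\Gamma\le1$, and $\sum_j\Gamma(2^ju)^p\le C$ for finite $p$. This proves the $\ell^p$ bound. Also $\Gamma(\lambda u)\le\lambda^H\Gamma(u)$ for $\lambda\ge1$, so
$$\tau_k\le2^{(k-j)H}\tau_j\qquad(j\le k).\tag{A.4}$$
In the rest of this proof, constants may depend on $\psi$.

**Step 1. The cutoff measure.** Let $\bar p=\min\{p,2\}$ and $N=s+H+d+1$. Define
$$f_j(v)=(1+2^j|v|)^{-N}|\widehat\sigma(v)|,\qquad\Theta_k(u)=2^{kd}(1+2^k|u|)^{-d-1}.$$
Since $s\ge H$,
$$f_j(v)\le2^{-js}(1+2^j|v|)^{-d-1}\,\Gamma(2^jv)|v|^{-s}|\widehat\sigma(v)|.$$
Hölder's inequality with $1/\bar p=1/p+\kappa$ gives
$$\|f_j\|_{L^{\bar p}}\le C2^{-js-jd\kappa}\tau_j=C2^{-j\beta}\tau_j.$$

The Fourier transform of $\rho_j*(\psi_k\sigma)$ is $(2\pi)^{-d}\,\widehat{\rho_0}(2^ju)\,(\widehat{\psi_k}*\widehat\sigma)(u)$. Both $\widehat{\rho_0}$ and $\widehat\psi$ are Schwartz functions. For $j\le k$ we also have
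$$1+2^j|v|\le(1+2^j|u|)(1+2^k|u-v|).$$
Hence this Fourier transform is bounded in modulus by $C\,\Theta_k*f_j$.

Define $b$ by $1-1/b=1/\bar p-1/2$, so that $\|\Theta_k\|_{L^b}=C2^{k(a-d/2)}$. Plancherel's theorem and Young's inequality give
$$2^{kd/2}\|\rho_j*(\psi_k\sigma)\|_{L^2}\le C2^{ka-j\beta}\tau_j.\tag{A.5}$$

**Step 2. The atom.** The function $\rho_k*(\psi_k\sigma)$ has integral $\sigma(\psi_k)$ and is supported in $B_{C2^k}$. Cauchy–Schwarz and (A.5) with $j=k$ give $|\sigma(\psi_k)|\le C2^{-kH}\tau_k$. Using $d/2\le a$ and (A.4),
$$2^{kd/2}|\sigma(\psi_k)|\,\|\rho_j\|_{L^2}\le C2^{(k-j)a}2^{-kH}\tau_k\le C2^{ka-j\beta}\tau_j.$$
Adding this to (A.5) finishes the proof. ∎

### A.3 Proof of Lemma 11

**Step 1. A lattice pattern.** Let $N\ge1$ be a power of two. There is a trigonometric polynomial $Q_N(v)=\sum_{|n|<N}c_ne^{inv}$ with real coefficients such that
$$\sum_n|c_n|=1,\qquad\|Q_N\|_{L^p(0,2\pi)}\le CN^{-1/\min\{p,2\}}.$$
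For $p\le2$, take $c_n=(N-|n|)/N^2$. Then $0\le Q_N\le1$, and $Q_N$ has mean $1/N$. For $p>2$, take $Q_N=P_N/N$, where $P_N$ is the Rudin–Shapiro polynomial. It has coefficients $\pm1$ at the frequencies $0,\dots,N-1$ and satisfies $|P_N|\le\sqrt{2N}$ (Rudin, 1959).

Fix an integer $M\ge s+H$. Define a real signed measure $\zeta_N$ on $\mathbb Z^d$ by
$$\widehat{\zeta_N}(u)=2^{1-M}(1-e^{iu_1})^M\prod_{l=1}^dQ_N\big((M+1)u_l\big).$$
All frequencies in the expanded product are distinct, so $\zeta_N$ has total variation $2$. Its total mass is zero. Its positive and negative parts are therefore probability measures. They have disjoint supports in $\mathbb Z^d\cap[-(M+1)N,(M+1)N]^d$.

The product over $l$ has $L^p$ norm at most $CN^{-a}$ on each translate of $[0,2\pi]^d$. For $n\ge0$, the annulus $\mathcal A_n$ is covered by $C2^{nd}$ such cubes. For $n<0$, it lies in one cube, and $|1-e^{iu_1}|^M\le C2^{nM}$ on it. It follows that
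$$\big\||u|^{-s}\widehat{\zeta_N}\big\|_{L^p(\mathcal A_n)}\le CN^{-a}2^{-|n|H}\qquad(n\in\mathbb Z).\tag{A.6}$$

**Step 2. Placing the patterns.** Fix a power of two $c_0$ with $c_0\sqrt d\,(M+1)\le1/2$, and let $x_i$ be the centre of $U_i$. Let $\zeta^{(i)}$ be the image of $\zeta_{R_i/\varepsilon_i}$ under $x\mapsto x_i+c_0\varepsilon_ix$. It is supported within distance $R_i/2$ of $x_i$.

Put $I_j=\{i:c_0\varepsilon_i=2^j\}$. Rescaling (A.6) gives
$$\big\||u|^{-s}\widehat{\zeta^{(i)}}\big\|_{L^p(\mathcal A_n)}\le C\varepsilon_i^\beta R_i^{-a}\,2^{-|n+j|H}\qquad(i\in I_j).\tag{A.7}$$

**Step 3. Thinning cells of equal mesh.** The radii within a nonempty $I_j$ are distinct powers of two. Order these cells by radius, and let $R^*$ be the radius at a median of their masses. Retain only the cells with $R_i\ge R^*$.

The retained cells carry at least half of the mass of $I_j$, and hence at least half of its cost. Moreover, with all sums taken within $I_j$,
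$$\sum_{R_i\ge R^*}m_iR_i^{-a}\le2(R^*)^{-a}\sum_{R_i\le R^*}m_i=2\sum_{R_i\le R^*}\Big(\frac{R_i}{R^*}\Big)^am_iR_i^{-a}\le C\max_{i\in I_j}m_iR_i^{-a}.\tag{A.8}$$

**Step 4. The two measures.** Summing over retained cells, set
$$\mu=\sum_im_i\zeta^{(i)}_++m_*\delta_0,\qquad\nu=\sum_im_i\zeta^{(i)}_-+m_*\delta_0,$$
where $m_*\ge0$ makes both total masses equal to one. Every atom of $\zeta^{(i)}_+$ is at distance at least $c_0\varepsilon_i$ from the support of $\nu$. This gives the lower bound on $W_r^r$.

Let $z_j$ be the largest size of a cell in $I_j$, with $z_j=0$ if $I_j$ is empty. By (A.7) and (A.8),
$$\big\||u|^{-s}(\widehat\mu-\widehat\nu)\big\|_{L^p(\mathcal A_n)}\le C\sum_j2^{-|n+j|H}z_j.$$
Taking the $\ell^p$ norm in $n$ and applying Young's inequality gives $\mathrm T_{s,p}(\mu,\nu)\le C\|(z_j)\|_{\ell^p}$. This is at most $C$ times the $\ell^p$ norm of all the sizes. ∎

### A.4 Proof of Theorem 3

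(i) Translation, rotation, and dilation give $\mathrm T_{s,p}(\delta_x,\delta_y)=c_*|x-y|^H$. The constant $c_*$ is finite because $0<H<1$. Apply Minkowski's integral inequality to
$$\widehat\mu(u)-\widehat\nu(u)=\mathbb E\big[e^{i\langle u,X\rangle}-e^{i\langle u,Y\rangle}\big].$$
This gives $\mathrm T_{s,p}(\mu,\nu)\le c_*\mathbb E|X-Y|^H$. Jensen's inequality and an infimum over couplings give the bound by $c_*W_r^H$.

(ii) Let $P_j=\mathbb P(|X-Y|>2^j)$. For $u\in\mathcal A_{-n}$,
$$|\widehat\mu(u)-\widehat\nu(u)|\le2\,\mathbb E\min\{1,2^{-n}|X-Y|\}\le4\sum_{j\le n}2^{j-n}P_j.$$
Since $\||u|^{-s}\|_{L^p(\mathcal A_{-n})}=C2^{nH}$,
$$\big\||u|^{-s}(\widehat\mu-\widehat\nu)\big\|_{L^p(\mathcal A_{-n})}\le C\sum_{j\le n}2^{-(n-j)(1-H)}\,2^{jH}P_j.$$
Young's inequality on $\mathbb Z$ gives the upper bound.

Now let $\nu=\delta_0$ and assume $\mathrm T_{s,p}(\mu,\delta_0)<\infty$. Apply Lemma 10 with $\mathbf 1_{B_1}\le\psi\le\mathbf 1_{B_2}$. For every $k\in\mathbb Z$,
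$$P_{k+1}\le\int(1-\psi_k)\,d\mu=|\sigma(\psi_k)|\le C2^{-kH}\tau_k.$$
This proves the converse inequality. The terms with $j<0$ always form an $\ell^p$ sequence, which gives the last assertion. ∎

### A.5 Proof of Theorem 4

Steps 1–3 prove the upper bound, and Steps 4–6 prove the lower bound.

**Step 1. Splitting into shells.** Let $\mu,\nu\in\mathcal P_g$ with $\mathrm T_{s,p}(\mu,\nu)\le t$, and put $\sigma=\mu-\nu$. We use a smooth version of the shell decomposition of Dereich et al. (2013) and Fournier and Guillin (2015).

Fix a smooth $\varphi$ with $\mathbf 1_{B_1}\le\varphi\le\mathbf 1_{B_2}$. Let $\varphi_0=\varphi$, and $\varphi_k=\varphi(2^{-k}\cdot)-\varphi(2^{1-k}\cdot)$ for $k\ge1$. These nonnegative functions sum to one. Define
$$\mu_k=\varphi_k\mu+\nu(\varphi_k)\delta_0,\qquad\nu_k=\varphi_k\nu+\mu(\varphi_k)\delta_0.$$
Both measures are supported in $B_{2^{k+1}}$ and have mass $m_k=\mu(\varphi_k)+\nu(\varphi_k)$. Furthermore,
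$$\mu_k-\nu_k=\varphi_k\sigma-\sigma(\varphi_k)\delta_0,\qquad\sum_{i\ge k}m_i\le2g_k.$$

Adding optimal couplings of the pairs $(\mu_k,\nu_k)$ gives a coupling of $\mu+\delta_0$ with $\nu+\delta_0$. Split it according to whether the source belongs to $\mu$ or to the added atom, and likewise for the target.

The part of $\mu$ sent to the added atom has the same mass as the part of $\nu$ received from the added atom. Couple these two parts with each other in any way, and keep the portion that goes from $\mu$ to $\nu$. Since $|x-y|^r\le2^{r-1}(|x|^r+|y|^r)$, we obtain
$$W_r^r(\mu,\nu)\le2^{r-1}\sum_{k\ge0}W_r^r(\mu_k,\nu_k).$$

Now apply Lemma 9 to each pair, and Lemma 10 with $\psi=\varphi$ or $\psi=\varphi-\varphi(2\,\cdot)$. This gives
$$W_r^r(\mu,\nu)\le C\sum_{j\in\mathbb Z}2^{jr}S_j,\qquad S_j=\sum_{k\ge\max\{j,0\}}\min\big\{m_k,\ \lambda_{jk}2^{ka-j\beta}\tau_j\big\}.\tag{A.9}$$
Here $\sum_j\lambda_{jk}^2\le1$ for each $k$, and we set $\lambda_{jk}=0$ for $j>k$.

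**Step 2. Assigning each scale to one shell.** Let $k(j)\ge\max\{j,0\}$ be a median of the terms of $S_j$. Put
$$\Lambda_{jk}=\sum_{i=0}^k2^{(i-k)a}\lambda_{ji}.$$
Minkowski's inequality gives $\sum_j\Lambda_{jk}^2\le C$ for each $k$. Bound the terms from the median onward by their first entries, and the terms up to the median by their second entries. This gives
$$S_j\le2\min\big\{2g_k,\ \Lambda_{jk}2^{ka-j\beta}\tau_j\big\}\qquad\text{for }k=k(j).\tag{A.10}$$

The sets $J_k=\{j:k(j)=k\}$ partition $\mathbb Z$. Hence the numbers $t_k=\|(\tau_j)_{j\in J_k}\|_{\ell^p}$ satisfy $\|(t_k)\|_{\ell^p}\le Ct$.

**Step 3. Summing within a shell.** If $g_k=0$, then $S_j=0$ on $J_k$. Otherwise put $x=t_k/(2^{kH}g_k)$ and substitute $n=k-j$ in (A.10). We get
$$\sum_{j\in J_k}2^{jr}S_j\le C2^{kr}g_k\,\Sigma,\qquad\Sigma=\sum_{n\ge0}2^{-nr}\min\{1,2^{n\beta}z_ny_n\},$$
where $z_n=c\Lambda_{k-n,k}$ and $y_n=\tau_{k-n}\mathbf 1_{J_k}(k-n)/(2^{kH}g_k)$. These sequences satisfy $\|z\|_{\ell^2}\le1$ and $\|y\|_{\ell^p}=x$.

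We claim that $\Sigma\le C\Psi(x)$. This is clear if $x=0$ or $x\ge1$. Otherwise, let $n_0\ge0$ be the largest integer with $2^{n_0\beta}x\le1$. The terms with $n>n_0$ contribute at most $Cx^{r/\beta}\le C\Psi(x)$. The others contribute at most
$$\sum_{n=0}^{n_0}2^{n(\beta-r)}z_ny_n.$$
If $r\ne\beta$, the bound $z_ny_n\le x$ shows that this is at most $Cx^\theta$. If $r=\beta$, Cauchy–Schwarz and Hölder bound it by
$$\Big(\sum_{n\le n_0}y_n^2\Big)^{1/2}\le(n_0+1)^\kappa x\le C\Psi(x).$$
This proves the claim. Summing over $k$ in (A.9) and using (1),
$$W_r^r(\mu,\nu)\le C\,\Omega_g(Ct)\le C\,\Omega_g(t).$$

**Step 4. Thinning the shells.** Fix a sequence $(t_k)$ with $\|(t_k)\|_{\ell^p}\le t$ and finite support $\mathcal K$, on which $g_k>0$. Such sequences suffice to approach the supremum in (2).

Divide $\mathcal K$ into the classes $\{k\in\mathcal K:2^{-l-1}<g_k\le2^{-l}\}$, $l\ge0$. In each nonempty class, keep only the largest index $k'$, and assign to it the largest value $t'$ of $t_k$ in that class. This does not increase the $\ell^p$ norm.

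For $k$ in the class we have $g_{k'}\le g_k\le2g_{k'}$. So (1) gives
$$2^{kr}g_k\Psi\Big(\frac{t_k}{2^{kH}g_k}\Big)\le2\cdot2^{-(k'-k)(r-H\theta)}\,2^{k'r}g_{k'}\Psi\Big(\frac{t'}{2^{k'H}g_{k'}}\Big).$$
Since $r-H\theta\ge ra/\beta>0$, the sum in (2) decreases by at most a constant factor.

We may therefore assume that each class has at most one element. This implies
$$\sum_{i\in\mathcal K,\ i\ge k}g_i\le4g_k\qquad(k\ge0).\tag{A.11}$$
Reducing $t_k$ where necessary, without changing the sum, we also assume $x_k=t_k/(2^{kH}g_k)\in(0,1]$ on $\mathcal K$.

**Step 5. Filling one shell.** For $0<x\le1$, we construct cells with disjoint balls in $V=\{y:1/2<|y|<1\}$. Their total mass is at most $1$, their total cost is at least $c\Psi(x)$, and their sizes have $\ell^p$ norm at most $Cx$.

*Case $r<\beta$.* Take one cell with $R=1/4$ and $m=1$. Let $\varepsilon$ be the largest power of two not exceeding $x^{1/\beta}/4$. The cost is at least $cx^{r/\beta}$, and the size is at most $Cx$.

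*Case $r>\beta$, or $r=\beta$ and $p\le2$.* Take one cell with $R=\varepsilon=1/4$ and $m=x$. Its cost and size are constant multiples of $x=\Psi(x)$.

*Case $r=\beta$ and $p>2$.* Let $n$ be the largest power of $2^d$ with
$$n\le1+\frac{\log_2(1/x)}{3\beta}.$$
Then $n\ge c\log(e/x)$. Fix a power of two $c_1$ such that $V$ contains a cube of side $2c_1$. This cube contains $n$ disjoint open balls of radius $R=c_1n^{-1/d}$. Label them by $n\le i<2n$, and set
$$\varepsilon_i=2^{-i}R,\qquad m_i=c_2\,x\,n^{-1/2-1/p}\,\varepsilon_i^{-\beta}.$$
The total mass is at most $Cc_2x2^{3n\beta}\le Cc_2$, which is at most $1$ for a small constant $c_2$. The total cost is $c_2xn^\kappa\ge c\Psi(x)$. Since $a=d/2$, each cell has size $Cxn^{-1/p}$, so the sizes have $\ell^p$ norm $Cx$.

**Step 6. Assembling the shells.** For each $k\in\mathcal K$, take the cells of Step 5 with $x=x_k$. Dilate them by $2^k$ and multiply their masses by $g_k/4$. They now lie in $\{2^{k-1}<|y|<2^k\}$. Their total cost is at least $c2^{kr}g_k\Psi(x_k)$, and their sizes have $\ell^p$ norm at most $Ct_k$.

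The pairs $(\varepsilon,R)$ are distinct over the whole family. In the first two cases, the radius determines $k$. In the third, the ratio $R/\varepsilon$ determines $i$. It therefore determines $n$, because the intervals $[n,2n)$ are disjoint. The radius $2^kc_1n^{-1/d}$ then determines $k$.

By (A.11), the total mass is at most $1$, and for $k\ge1$ the mass outside $B_{2^{k-1}}$ is at most $g_k$. Lemma 11 thus produces $\mu,\nu\in\mathcal P_g$ with
$$\mathrm T_{s,p}(\mu,\nu)\le Ct,\qquad W_r^r(\mu,\nu)\ge c\sum_{k\in\mathcal K}2^{kr}g_k\Psi(x_k).$$
Taking the supremum gives $\omega_r(Ct;\mathcal P_g)^r\ge c\,\Omega_g(t)$. Replacing $t$ by $t/C$ and using (1) completes the proof. ∎

### A.6 Proof of Corollary 5

For $g=(1,0,0,\dots)$, we have $\mathcal P_g=\mathcal P(B_1)$ and $\Omega_g=\Psi$. Apply Theorem 4 and dilate by $K$. ∎

In the remaining proofs, $V_k$ denotes the $k$th term of the sum in (2).

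### A.7 Proof of Corollary 6

**Step 1. Reduction to profiles.** For $\mu,\nu\in\mathcal M_{\gamma,1}$ and $k\ge1$, let $g_k$ be the larger of their masses outside $B_{2^{k-1}}$. Then $\mu,\nu\in\mathcal P_g$, and the numbers $w_k=2^{k\gamma}g_k$ satisfy $\sum_kw_k\le C$.

Conversely, if a profile satisfies $\sum_kw_k\le C_0$, then $\mathcal P_g\subset\mathcal M_{\gamma,C_0}$. Dilation by $C_0^{-1/\gamma}\le1$ gives
$$\omega_r(t;\mathcal M_{\gamma,1})\ge C_0^{-1/\gamma}\,\omega_r(t;\mathcal P_g).$$
By Theorem 4, it suffices to estimate $\Omega_g$ over profiles with $\sum_kw_k\le C$.

We have $\Psi(x)\le C_\vartheta x^\vartheta$ for $0\le\vartheta<\theta$, and also for $\vartheta=\theta$ when $r\ne\beta$. For such $\vartheta$,
$$V_k\le C_\vartheta\,2^{kE(\vartheta)}w_k^{1-\vartheta}t_k^\vartheta,\qquad E(\vartheta)=r-\gamma+\vartheta(\gamma-H).\tag{A.12}$$
Note that $E(r/\beta)=\gamma(r/r_*-1)$, that $E(1)=r-H$, and that $r_*<\beta$. Hence $E(\theta)$ has the sign of $r-r_*$.

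**Step 2. The case $r<r_*$.** Summing (A.12) with $\vartheta=\theta=r/\beta$ gives $\Omega_g(t)\le Ct^\theta$. The lower bound follows from Corollary 5.

In the other two cases $r_*\le r<\gamma$, which forces $\gamma>H$. Let $n\ge0$ be the largest integer with $2^{n(\gamma-H)}\le1/t$. Then
$$\sum_{k>n}V_k\le C2^{n(r-\gamma)}\asymp t^{\frac{\gamma-r}{\gamma-H}}.\tag{A.13}$$

**Step 3. The case $r>r_*$.** Choose $0<\vartheta<\theta$ with $E(\vartheta)>0$. By (A.12),
$$\sum_{k\le n}V_k\le C2^{nE(\vartheta)}t^\vartheta\le C2^{n(r-\gamma)}.$$
With (A.13), this proves the upper bound.

For the lower bound, take $g_k=2^{-n\gamma}$ for $1\le k\le n$ and $g_k=0$ for $k>n$. Then $\sum_kw_k\le C$. The choice $t_n=t$ gives $V_n\ge c2^{n(r-\gamma)}$.

**Step 4. The case $r=r_*$.** Now $E(\theta)=0$, so the right side of (A.13) is $t^\theta$. By (A.12) and Hölder's inequality,
$$\sum_{k\le n}V_k\le C\Big(\sum_{k\le n}t_k\Big)^\theta\le C\big((n+1)^{1/q}\,t\big)^\theta.$$
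Since $n+1\asymp\log(e/t)$, this proves the upper bound.

For the lower bound we may assume that $t$ is small, by Corollary 5. Let $N=\lfloor n/2\rfloor\ge1$. For $1\le k\le N$, take
$$g_k=2^{-k\gamma}/N,\qquad t_k=tN^{-1/p},$$
and let $g_k=0$ for $k>N$. Then $\sum_kw_k=2$. The arguments of $\Psi$ are
$$tN^{1/q}2^{k(\gamma-H)}\le N\sqrt t\le1.$$
Each of these $N$ terms therefore equals $(tN^{1/q})^\theta/N$. Their sum gives the required lower bound. ∎

### A.8 Proof of Corollary 7

If $r<\beta$, then $V_k\le2^{kr}g_k^{1-\theta}t^\theta$, and these bounds sum to $Ct^\theta$. The term $k=0$ gives the matching lower bound.

Let $r\ge\beta$. Put $\kappa'=\kappa$ if $r=\beta$, and $\kappa'=0$ otherwise. Since $2^{kH}g_k\le C$,
$$V_k\le C2^{k(r-H)}\,t\,L^{\kappa'}.$$
The indices with $2^{k\alpha}\le2L$ thus contribute at most $CtL^{(r-H)/\alpha+\kappa'}$. For the other indices, $g_k\le t\exp(-2^{k\alpha}/2)$, so they contribute at most $Ct$.

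For the lower bound, the term $k=0$ suffices when $L<2$. Otherwise, take the largest $k$ with $2^{k\alpha}\le L/2$, and set $t_k=t$. Then $g_k\ge\sqrt t$, so the argument of $\Psi$ is at most $\sqrt t$. Hence
$$V_k\ge c2^{k(r-H)}tL^{\kappa'}\ge c\,tL^{(r-H)/\alpha+\kappa'}.$$
Since $r-H=a$ when $r=\beta$, Theorem 4 gives the result. ∎

### A.9 Proof of Corollary 8

(i) Suppose $\sum_k2^{kr}g_k<\infty$. Replace every $t_k$ by $t$ in (2), and use dominated convergence to get $\Omega_g(t)\to0$.

Suppose the series diverges. Take $t_k=ct2^{-k(r-H)}$, which is admissible for small $c$. Since $\Psi(x)\ge\min\{1,x\}$,
$$\Omega_g(t)\ge\sum_k\min\{2^{kr}g_k,\ ct\}=\infty.$$

(ii) Put $w_k=2^{ka\theta}g_k^{1-\theta}$. Since $r-H\theta=a\theta$, we have
$$V_k=\min\{2^{kr}g_k,\ w_kt_k^\theta\}.$$
Hölder's inequality gives $\Omega_g(t)\le\|w\|_{\ell^{p^*}}t^\theta$.

Conversely, let $t_k=ty_k$, where $y\ge0$ is finitely supported and $\|y\|_{\ell^p}\le1$. For small $t$, the sum in (2) equals $t^\theta\sum_kw_ky_k^\theta$. The supremum of $\sum_kw_ky_k^\theta$ over such $y$ is $\|w\|_{\ell^{p^*}}$.

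In both parts, Theorem 4 transfers the conclusion from $\Omega_g$ to $\omega_r^r$. ∎
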